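# Regret Budgets Decide Who Takes the Surplus in Repeated Posted-Price Auctions with Unknown Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated posted-price auctions in which both the seller and a buyer with an unknown valuation must keep their regret low. We determine, up to one logarithmic factor, which of them obtains the surplus. Suppose that the seller is allowed regret $S$, and that the buyer is allowed regret $B$ on fixed price sequences and regret $A\ge B$ against adaptive sellers. If $S$ is well below $\sqrt{AB}$, then one buyer algorithm obtains asymptotically the whole surplus from every such seller. If $S$ is well above $\sqrt{AB}$, then one seller algorithm leaves asymptotically nothing to any such buyer. In particular, a buyer with regret $O(\sqrt{T\log T})$ on every price sequence can drive every rate-optimal pricing algorithm down to its lowest price, and regret $T^{3/4}$ is necessary and sufficient, up to logarithms, for a seller to resist. The main tool is a test that forces an arbitrary low-regret seller to spell out a secret random code with her prices.

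**Keywords:** Online learning · Posted-price auctions · Strategic buyers · Adaptive adversaries

## 1 Introduction

When only one advertiser bids for an impression, the auction on an ad exchange becomes a take-it-or-leave-it offer. The same two parties meet many times, and both have something to learn. The seller does not know which prices will be accepted. The buyer discovers the value of an impression only by purchasing it.

Rhuggenaath et al. [16] studied the buyer's side of this interaction. Their buyer rejects some profitable offers in the hope of lowering later prices. Because he does not know the seller's algorithm, he also insists on low regret for every price sequence. They give such a buyer with regret $O(\sqrt{T\log T})$, and their simulations show large gains against several low-regret sellers. They prove no guarantee on these gains. They also note that no seller algorithm was known to have guarantees against a buyer of this kind. This leaves two questions. How much can a low-regret buyer take from a low-regret seller? Can a seller protect herself and still have low regret?

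The answers depend on three numbers: the seller's regret $S$, the buyer's regret $B$ on fixed price sequences, and the buyer's regret $A$ against adaptive sellers. The definition of regret in [16] constrains only $B$, which corresponds to $A=T$.

One might expect the larger of $B$ and $S$ to win. The seller can insist on a high price for order $S$ rounds, so waiting her out costs the buyer regret of order $S$. A seller who chooses prices in $[0,1]$ and sees only purchase decisions has $S=\Omega(T^{2/3})$ [10]. A buyer with $B\approx\sqrt T$ therefore appears helpless. We show that he can in fact take the whole surplus, and that the true boundary is $S\approx\sqrt{AB}$.

This paper makes three contributions. First, we construct a buyer who obtains asymptotically the whole surplus from *every* seller with $S(1+\log(A/B))=o(\sqrt{AB})$. He needs no knowledge of his valuation, the seller's algorithm or her lowest price. He runs a cheap test that every such seller passes and that a fixed price sequence almost never passes, and he holds out only if the test is passed. Second, we construct a seller who leaves utility $o(T)$ to *every* buyer with $\sqrt{AB}=o(S)$. She uses bandit feedback and does not know the valuation. In the setting of [16], she collects asymptotically the whole surplus. Third, we find the exact division when $A$ and $S$ are comparable and both must hold with high probability: the buyer's share is $A/(A+S)$.

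Section 2 reviews earlier work and Sect. 3 sets up the model. The algorithms and their analysis are in Sect. 4. Section 5 applies the results to standard sellers, and Sect. 6 concludes.

## 2 Related Literature

Our work draws on pricing against strategic buyers, on playing against low-regret learners, and on uses of private randomness.

Kleinberg and Leighton [10] showed that the optimal regret for posted pricing against adversarial valuations is $T^{2/3}$ up to logarithms. Amin et al. [1] showed that a patient buyer can cause a linear loss of revenue by imitating a low valuation. Positive results for the seller therefore usually assume discounting [1,13]. The buyers in these papers know their valuation and the seller's algorithm, and they have no regret constraint.

A second line of work studies how to exploit a low-regret learner [2,6,11,14,18,20]. In particular, Lin and Chen [11] and Zhang et al. [20] show that $\sqrt{TB}$ is the scale of the loss when one steers a learner with regret $B$ and known payoffs. Okumura [14] extracts the full surplus from no-regret agents by first testing their valuation. These results anticipate the price margin that our seller uses, but the exploiting player has no adversarial regret guarantee to maintain. Collina et al. [5] give a game in which near-optimal commitment forces linear regret. Brown et al. [3] constrain the regret of both players, but distinguish types of regret rather than rates. Our seller borrows their device of following a schedule and falling back on a standard algorithm. We are not aware of earlier work that locates the boundary between the two players' regret rates, or in which a player exploits every opponent with a polynomially larger regret budget.

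The closest technique to our test is due to Zhang et al. [19], who run gradient descent on payments to make a no-regret agent reveal its utilities. We run gradient descent on a rejection probability, with a secret moving target, to make the seller transmit many bits at small cost. Recognizing an opponent through a signal recalls the secret handshake of Robson [17] and watermarking in control [12], although our seller need not cooperate. Fixed-sequence guarantees extend to adaptive opponents for algorithms that randomize afresh from the opponent's past moves [8]. That argument does not cover our buyer, who remembers his code. Finally, the random pivots of our seller adapt the random thresholds used in replicable learning [9].

## 3 Problem Formulation

A seller and a buyer interact for $T$ rounds. In round $t$ the seller chooses a price $p_t$ from a closed set $\mathcal P\subseteq[0,1]$. Simultaneously, the buyer chooses a threshold $\theta_t\in\mathbb R$. The purchase decision is $a_t=\mathbb I\{p_t\le\theta_t\}$. All buyers in [16] have this form. Both players may use their past observations and private randomness.

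The buyer observes $p_t$, and his $n$-th purchase reveals a value $w_n$. The sequence $w=(w_1,w_2,\dots)$ is i.i.d. from an unknown distribution $\mathcal D$ on $[0,1]$ with mean $\nu$. The sellers that we construct observe only $a_t$. The guarantees for our buyers also hold if the seller knows $\mathcal D$ and observes $\theta_t$ after each round.

The buyer's utility and regret are
$$U_T=\sum_{t=1}^T a_t(\nu-p_t),\qquad R_T=\sum_{t=1}^T\max\{\nu-p_t,0\}-U_T .$$
Thus $R_T$ adds $|\nu-p_t|$ for every wrong decision. The utility and the revenue $\sum_t a_tp_t$ sum to at most $\nu T$. Write $g_t(q)=q\,\mathbb I\{q\le\theta_t\}$ for the revenue that price $q$ would earn in round $t$.

**Definition 1.** A buyer algorithm is a *$(B,A)$-buyer* if, for every $\mathcal D$, it has $\mathbb E R_T\le B$ on every fixed price sequence and $\mathbb E R_T\le A$ against every seller algorithm. A seller algorithm is an *$S$-seller* if $\mathbb E\sum_{t\le T}(g_t(q)-g_t(p_t))\le S$ for every $q\in\mathcal P$ and every adaptive, randomized rule for choosing thresholds.

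The guarantee of an $S$-seller also holds at any stopping time $\tau$ of the buyer:
$$\mathbb E\sum_{t\le\tau}\big(g_t(q)-g_t(p_t)\big)\le S. \tag{1}$$
To see this, consider the rule that sets $\theta_t=-1$ after $\tau$. Inequality (1) also holds conditionally on $w$ and on any coins that the buyer draws in advance, because fixing them gives another rule for choosing thresholds.

Logarithms are natural. Throughout, $\eta\in(0,1/4]$ is an accuracy parameter. In Sects. 4.1 and 4.2, $O(\cdot)$ hides absolute constants, and $T$ exceeds a constant that depends only on $\eta$.

## 4 Algorithms and Analysis

Our main result is the following. The budgets are functions of $T$, and the $o(\cdot)$ terms in the conclusions are uniform over $\mathcal D$ and over the opponent.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $20\sqrt{T\log T}\le B\le A\le T$.*

*(a) Suppose that $S\,(1+\log(A/B))=o(\sqrt{AB})$. Then there is a $(B,A)$-buyer who, for every $c\in[0,1]$ and every $S$-seller with $\mathcal P=[c,1]$, obtains*
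$$\mathbb E U_T\ge(\nu-c-o(1))\,T .$$

*(b) Suppose that $\sqrt{AB}=o(S)$ and $CT^{2/3}(\log T)^{1/3}\le S=o(T)$. Then there is an $S$-seller with $\mathcal P=[0,1]$ against whom every $(B,A)$-buyer has*
$$\mathbb E U_T\le o(T).$$
*If $A=T$, her expected revenue is at least $(\nu-o(1))T$.*

### 4.1 Strategic Buyers

In this subsection $\sqrt{T\log T}\le B\le A\le T$. As in [16], the buyer starts from an optimistic estimate of $\nu$. Let $\bar w_n$ be the mean of $w_1,\dots,w_n$, and define
$$I(0)=1,\qquad I(n)=\min\{1,\ \bar w_n+\sqrt{(\log T)/n}\}.$$

Algorithm 1 begins with a test. With a small probability $y_t$, the buyer lowers his threshold by a small amount $\delta$. At $y_t=\delta/\nu$ the seller is roughly indifferent between the prices $\nu-\delta$ and $\nu$. Moving $y_t$ around this point changes her revenue by order $\delta$ per round, but costs the buyer only order $\delta^2$. Over $L\approx A$ rounds, regret $\delta^2L\approx B$ thus buys influence $\delta L\approx\sqrt{AB}$. The buyer uses this influence to make the frequency of high prices follow a secret code.

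**Algorithm 1: BUYER-CODE**

*Input:* $T,B,A,\eta$. Set
$$m=\lceil 8\log(A/B)\rceil,\quad \ell=\lfloor\eta^4A/m\rfloor,\quad L=m\ell,\quad \delta=\eta^2\sqrt{B/A},\quad Y=\delta/\eta .$$
If $A=B$, set $L=0$, regard the test as passed, and go to step 4. The variable $n$ is always the current number of purchases.

1. Draw $\sigma$ uniformly from $\{-1,1\}^m$. Set $s_k=\frac12+\frac{\sigma_k}{8m}$ and $N=0$.
2. For each block $k=1,\dots,m$, set $y=0$ and play $\ell$ rounds as follows.
   - Set $J_t=I(\lfloor N/2\rfloor)$ and $y_t=y$. With probability $y_t$, use $\theta_t=J_t-\delta$ and call the round *lowered*. Otherwise use $\theta_t=J_t$.
   - Observe $p_t$ and set $h_t=\mathbb I\{p_t>J_t-\delta\}$. If $p_t\le J_t$, call the round *counted* and increase $N$ by one.
   - Replace $y$ by the projection of $y+(Y/\sqrt\ell)(h_t-s_k)$ onto $[0,Y]$.
   - If $n<N/2$, *abort*: the test fails, and play continues at step 4.
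3. Set $\hat\sigma_k=1$ if $h_t=1$ in at least half of block $k$, and $\hat\sigma_k=-1$ otherwise. The test is *passed* if $\hat\sigma_k=\sigma_k$ for at least $3m/4$ blocks, and fails otherwise.
4. If the test failed, use $\theta_t=I(n)$ in all remaining rounds. If it was passed, use
$$\theta_t=\min\big\{I(n),\ \eta\,(1+\lfloor r/(\eta^2A)\rfloor)\big\},$$
where $r$ is the number of rejections since the test ended. We call the second term the *level*.

The test uses $I(\lfloor N/2\rfloor)$ in place of $I(n)$ so that, on a fixed price sequence, $J_t$ does not depend on the code. The abort rule ensures that the required values have been observed.

Let $\mathcal E$ be the event that $|\bar w_n-\nu|\le\sqrt{(\log T)/n}$ for all $n\le T$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2/T$. On $\mathcal E$ we have $I(n)\ge\nu$ for all $n$, and $\sum_{n<M}(I(n)-\nu)\le5\sqrt{M\log T}$ for all $M\le T$. Each index is used in at most two counted rounds, so on $\mathcal E$,
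$$\sum_{t\text{ counted}}(J_t-\nu)\le10\sqrt{L\log T}. \tag{2}$$

**Proposition 3.** *Algorithm 1 is a $(20B,20A)$-buyer.*

*Proof.* The event $\mathcal E^c$ contributes at most 2 to the expected regret. On $\mathcal E$ there are three kinds of wrong decisions.

Purchases above $\nu$ cost at most $10\sqrt{L\log T}$ during the test and $5\sqrt{T\log T}$ after it. Together this is at most $15B$.

During the test, a price below $\nu$ is rejected only if the round is lowered and the price exceeds $J_t-\delta\ge\nu-\delta$. The expected cost is at most $\delta YL\le B$.

After the test, a price below $\nu$ is rejected only if the test was passed and the level is below 1. The level exceeds 1 once $r\ge\eta A$. These rejections therefore cost at most $A\cdot\mathbb I\{\text{passed}\}$.

Against any seller, we obtain
$$\mathbb E R_T\le2+16B+A\cdot\mathbb P(\text{passed})\le20A.$$

Now fix a price sequence and condition on $w$. The recursion defining $N$, $J_t$ and $h_t$ involves only the prices and $w$. Unless the test is aborted, $\hat\sigma$ therefore equals a fixed vector that does not depend on $\sigma$. By Hoeffding's inequality, $\sigma$ agrees with a fixed vector in at least $3m/4$ places with probability at most $e^{-m/8}\le B/A$. The bound $\mathbb P(\text{passed})\le B/A$ is trivial if $A=B$. Hence $\mathbb E R_T\le20B$. □

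The next lemma is the central step. Its difficulty is that a seller can build up negative regret while the buyer's behaviour changes, and can then afford to ignore him. The targets $s_k$ are kept within $1/(8m)$ of $1/2$ to limit this effect. We assume that
$$S\,(1+\log(A/B))\le\eta^8\sqrt{AB}. \tag{3}$$

**Lemma 4.** *Let $A>B$, $\nu\ge2\eta$ and $\{\nu-\delta,\nu\}\subseteq\mathcal P$. Against any $S$-seller satisfying (3), and conditionally on any $\sigma$ and any $w\in\mathcal E$, the test fails with probability $O(\eta)$.*

*Proof.* All probabilities and expectations are conditional on $\sigma$ and $w$. Let $\tau\le L$ be the last round of the test. Set $\tau_j=\min\{\tau,j\ell\}$ and $d_t=\delta-\nu y_t$, and define
$$X_j=\mathbb E\sum_{t\le\tau_j}d_t,\qquad G_j=\mathbb E\sum_{t\le\tau_j}h_td_t,\qquad Z_k=\sum_{\tau_{k-1}<t\le\tau_k}(h_t-s_k).$$

*Step 1: the seller's guarantee.* The price $\nu-\delta$ would be accepted in every round of the test. The price $\nu$ would be accepted in every round that is not lowered, so its conditional expected revenue is at least $\nu(1-y_t)=\nu-\delta+d_t$.

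If $h_t=0$, the seller earns at most $J_t-\delta$. If $h_t=1$, she earns at most $J_t$, and she earns nothing if the round is lowered. Given the past and $p_t$, her expected revenue is thus at most
$$\nu-\delta+h_td_t+(J_t-\nu)\,\mathbb I\{t\text{ counted}\}.$$
Apply (1) at $\tau_j$ to the prices $\nu-\delta$ and $\nu$, and use (2). This gives
$$G_j\ge\max\{0,X_j\}-S-10\sqrt{L\log T}. \tag{4}$$

*Step 2: the buyer's control.* Within a block, $y_t$ follows projected gradient ascent [21] with step $\alpha=Y/\sqrt\ell$. For every $y\in[0,Y]$, the updated value $y_t^+$ satisfies
$$(y_t^+-y)^2\le(y_t-y)^2-2\alpha(h_t-s_k)(y-y_t)+\alpha^2 .$$
Summing over the rounds played in block $k$ gives, on every sample path,
$$\sum_{\tau_{k-1}<t\le\tau_k}(h_t-s_k)(y-y_t)\le\frac{Y^2}{2\alpha}+\frac{\alpha\ell}2=Y\sqrt\ell .$$
Take $y=\delta/\nu+\delta\,\mathrm{sign}(Z_k)$, which lies in $[0,Y]$ because $2\eta\le\nu\le1$. For this choice, $d_t=\nu(y-y_t)-\nu\delta\,\mathrm{sign}(Z_k)$. Hence
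$$\sum_{\tau_{k-1}<t\le\tau_k}(h_t-s_k)\,d_t\le Y\sqrt\ell-\nu\delta|Z_k| .$$
Sum over $k\le j$ and take expectations:
$$G_j\le\sum_{k\le j}s_k(X_k-X_{k-1})+mY\sqrt\ell-\nu\delta\sum_{k\le j}\mathbb E|Z_k|. \tag{5}$$

*Step 3: combining the bounds.* Let $X^*=\max_j|X_j|$. Since $X_0=0$ and $|s_k-\frac12|=\frac1{8m}$, the first sum in (5) is at most $X_j/2+X^*/4$. Put $\bar S=S+10\sqrt{L\log T}+mY\sqrt\ell$. Then (4) and (5) give, for every $j$,
$$\tfrac12|X_j|+\nu\delta\sum_{k\le j}\mathbb E|Z_k|\le\bar S+\tfrac14X^* .$$
Choosing $j$ with $|X_j|=X^*$ shows that $X^*\le4\bar S$. Choosing $j=m$ then gives
$$\nu\delta\sum_{k\le m}\mathbb E|Z_k|\le2\bar S .$$

*Step 4: decoding.* If the test is not aborted and $\hat\sigma_k\ne\sigma_k$, then $|Z_k|\ge\ell/(8m)$. A failure without an abort therefore implies $\sum_k|Z_k|\ge\ell/32$. For large $T$ we have $L\ge\eta^4A/2$, so $\nu\delta L\ge\eta^7\sqrt{AB}$. By Markov's inequality, such a failure has probability at most
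$$\frac{64\bar S}{\nu\delta\ell}\le\frac{64\,mS}{\eta^7\sqrt{AB}}+\frac{640\,m}{\eta^7}\sqrt{\frac{\log T}{B}}+\frac{32\,m}{\eta^2\sqrt\ell}.$$
The first term is $O(\eta)$ by (3). The other two are at most $\eta$ for large $T$, because $m=O(\log T)$ and $A\ge B\ge\sqrt T$.

*Step 5: aborts.* Generate the buyer's coins from independent uniform variables $\xi_t$ on $[0,1]$, lowering round $t$ when $\xi_t<y_t$. Whether round $t$ is counted does not depend on $\xi_t$. The indicators $\mathbb I\{\xi_t<Y\}$ along the counted rounds therefore form an initial segment of an i.i.d. Bernoulli$(Y)$ sequence. A counted round without a purchase must be lowered, so an abort forces a running average of this sequence above $1/2$. Running averages form a reverse martingale. By Doob's maximal inequality, an abort has probability at most $2Y\le2\eta$. □

**Proposition 5.** *Let $c=\min\mathcal P$. Suppose that either (i) $\mathcal P=[c,1]$, or (ii) $A=B$ and $c\ge\eta$. Against every $S$-seller satisfying (3), Algorithm 1 obtains $\mathbb E U_T\ge(\nu-c-O(\eta))T$.*

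*Proof.* The proof of Proposition 3 shows that purchases above $\nu$ cost $O(\sqrt{T\log T})$ in expectation. This settles the case $\nu<c+2\eta$. Assume now that $\nu\ge c+2\eta$, and condition on $w\in\mathcal E$. The test is passed with probability $1-O(\eta)$, by Lemma 4 if $A>B$ and by definition if $A=B$.

Let $q$ be the smallest positive multiple of $\eta$ with $q\ge c$, and let $q'=\max(\mathcal P\cap[0,q])$. In both cases $\eta\le q'\le q\le c+\eta\le\nu$. In particular, the threshold equals the level as long as the level is at most $q$.

Let $H$ be the number of rejections at level $q$. We apply (1) to the price $q'$, stopping when the test fails, when the level rises above $q$, or at time $T$. The test contributes at least $-L$ to the sum. Levels below $q$ contribute zero, since they accept no price in $\mathcal P$. At level $q$, a purchase contributes at least zero and a rejection contributes $q'$. Hence
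$$\eta\,\mathbb E H\le S+L\le2\eta^4A .$$
Leaving level $q$ requires $H\ge\eta^2A-1\ge\eta^2A/2$, which has probability at most $4\eta$.

With probability $1-O(\eta)$, therefore, $\mathcal E$ holds, the test is passed, and the level never exceeds $q$. In that case all but $L+\eta A+1=O(\eta T)$ rounds are purchases at a price of at most $c+\eta$. The utility in any round is at least $-1$, so the claim follows. □

### 4.2 Sellers Who Resist Manipulation

A seller who reacts to cheap signals reveals that she is adaptive, and this releases the buyer from the budget $B$. Algorithm 2 avoids such reactions. For a long initial period, its prices agree with high probability with a sequence determined by $\nu$ and the seller's own coins. During this period she earns much more than any low price would. She later spends this lead to outlast the budget $A$.

In this subsection $\mathcal P=[0,1]$, the symbols $L$ and $\delta$ take new values, and we assume
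$$T^{2/3}(\log T)^{1/3}\le S\le\eta T,\qquad 1\le B\le A\le T,\qquad\sqrt{AB}\le\eta^3S. \tag{6}$$

We use EXP3 as a subroutine. With $K$ arms and rewards in $[0,1]$ chosen by an adaptive adversary, its expected regret against each fixed arm over at most $T$ rounds is at most $\sqrt{2TK\log K}$ [4, Theorem 3.1]. Rewards in $[-1,1]$ double this bound. Let $\mathcal G$ be a uniform grid on $[0,1]$ with $\lceil(T/\log T)^{1/3}\rceil$ intervals. Rounding a price down to $\mathcal G$ loses at most one grid step per round. So EXP3 on $\mathcal G$ has regret $O(S)$ against every price. To *fall back* means to run a fresh copy of this algorithm in all remaining rounds.

**Algorithm 2: SELLER-AUDIT**

*Input:* $T,S,B,\eta$. Set $L=\min\{T,\lceil\eta^2S^2/B\rceil\}$ and $\delta=S/L$. Play stops after round $T$, whatever the current phase.

1. *Search.* Start with $[x,x']=[0,1]$. While $\Delta=x'-x>\delta$:
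   - Draw $z$ uniformly from the middle third of $[x,x']$ and post it for $M=\lceil S\sqrt{\delta/\Delta}\rceil$ rounds.
   - If it is accepted in at least half of them, set $x=z$. Otherwise set $x'=z$.

   Then set $p=x-\delta$. If $p<2\eta$, fall back.
2. *Audit.* Let $z_i=x+\delta+2^i\delta$ and $b_i=2^{-i}S$, for those $i\ge0$ with $z_i\le1$. In round $u=1,\dots,L$ of this phase:
   - Post $z_i$ with probability $\gamma_{i,u}=b_i/(u+2^{-i}L)$, and post $p$ with the remaining probability.
   - If in this phase $p$ has been rejected at least $S$ times, or some $z_i$ has been accepted at least $\eta b_i/4$ times, raise an *alarm* and fall back.
3. *Hold.* Set $f=p-\eta$ and $\kappa=\lceil T/(\eta L)\rceil$, and set a counter to zero. Run a fresh EXP3 on $\mathcal G\cup\{f\}$. When it recommends $q$:
   - If $q\ge f$, post $q$ and report the revenue to EXP3.
   - If $q<f$ and the counter is zero, post $f$ and report $q-1/\kappa$. If $f$ is rejected, set the counter to $\kappa$.
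   - If $q<f$ and the counter is positive, post $q$, report the revenue minus $1/\kappa$, and decrease the counter by one.

From (6) we obtain
$$\delta\le\eta,\qquad S\delta\ge\max\{T^{1/3},\ B/(2\eta^2)\}. \tag{7}$$
There are at most $1+\log_2(1/\delta)\le1/\delta$ audit prices, and $\gamma_{i,u}\le\delta$, so the audit probabilities are valid. In the search, $\Delta$ exceeds $\delta$ at every step and shrinks to at most $2/3$ of its value. Therefore
$$\sum_{\text{search steps}}\sqrt{\delta/\Delta}\le\frac1{1-\sqrt{2/3}}<5.5. \tag{8}$$
Since $S\sqrt{\delta/\Delta}\ge1$, the search lasts at most $11S$ rounds.

**Proposition 6.** *Under (6), Algorithm 2 is a $CS$-seller for an absolute constant $C$.*

*Proof.* Fix a price $q$. The search and any fallback each contribute $O(S)$ to the regret. Condition on the history of the search, and suppose that the audit phase starts, so that $p\ge2\eta$. Let $\tau\le L$ be its length.

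*Audit phase.* The expected number of audits is at most $\sum_ib_i\log(1+2^i)\le3S$. The price $p$ is rejected at most $S+1$ times. The seller's expected revenue in this phase is therefore at least $p\,\mathbb E\tau-O(S)$. We show that $q$ would earn at most $p\,\mathbb E\tau+O(S)$.

If $q<p+3\delta$, it earns at most $p\tau+3\delta L=p\tau+3S$. Otherwise let $i$ be the largest index with $z_i\le q$, so that $q-p\le2^{i+2}\delta$. On the event $\tau\le2^{-i}L$, the price $q$ earns at most $p\tau+4S$.

For the event $\tau>2^{-i}L$, let $D$ be the number of rounds $u\le\tau$ with $\theta_u\ge z_i$. Let $H$ be the number of accepted audits at $z_i$, and let
$$\Gamma=\sum_{u\le\tau}\gamma_{i,u}\,\mathbb I\{\theta_u\ge z_i\}.$$
Because $1-\gamma+\gamma/e\le e^{-\gamma/2}$, the running value of $\exp(\Gamma/2-H)$ is a supermartingale. The alarm rule ensures $H\le\eta b_i/4+1$, and $b_i\ge S\delta\ge T^{1/3}$. Hence
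$$\mathbb P(\Gamma\ge\eta b_i)\le e^{1-\eta b_i/4}\le1/T .$$
When $\tau>2^{-i}L$ we have $\Gamma\ge b_iD/(2\tau)$. Outside the exceptional event, $q$ then earns at most $D\le2\eta\tau\le p\tau$. This proves the claimed bound.

*Hold phase.* In each round, the reward that would be reported for an arm $q'$ equals $g_t(q')$ if $q'\ge f$, and is at least $g_t(q')-1/\kappa$ otherwise. These rewards lie in $[-1,1]$ and do not depend on the current draw of EXP3.

A report exceeds the actual revenue only in a round that resets the counter, and then by at most 1. Between two resets there are $\kappa$ rounds in which the report is $1/\kappa$ below the revenue. So the total revenue is at least the total reported reward minus 1.

Given the history at the start of the phase, the expected regret in the phase is thus $O(S)$ if $q\ge f$, since such a $q$ rounds down to an arm that is at least $f$. If $q<f$, it is at most $O(S)+T/\kappa\le O(S)+\eta L$. But the hold phase starts only if $\tau=L$, and then a price $q<f$ earned at most $p\tau-\eta L$ in the audit phase. The two terms $\eta L$ cancel. □

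**Proposition 7.** *Under (6), every $(B,A)$-buyer has $\mathbb E U_T\le O(\eta)T$ against Algorithm 2. If $A=T$, the seller's expected revenue is at least $(\nu-O(\eta))T$.*

*Proof.* Draw the seller's coins $\omega$ for the first two phases in advance. Call a search step *correct* if it sets $x=z$ exactly when $z\le\nu$. The *reference sequence* consists of the prices that would be posted in the first two phases if all steps were correct and no alarm were raised. Extend it to length $T$ with the price 1. Given $\omega$ and $\nu$, this is a fixed price sequence. When its search ends we have $x\le\nu\le x+\delta$, and hence
$$\delta\le\nu-p\le2\delta,\qquad z_i-\nu\ge2^i\delta. \tag{9}$$

Call $\omega$ *good* if every search step of the reference sequence satisfies $M|z-\nu|\ge\eta S\delta/2$. Given the earlier steps, a step violates this with probability at most
$$\frac{\eta S\delta/M}{\Delta/3}\le3\eta\sqrt{\delta/\Delta}.$$
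By (8), $\omega$ is good with probability at least $1-17\eta$.

Fix a good $\omega$. Run the buyer against Algorithm 2 and against the reference sequence, using the same values and the same buyer coins. The two runs agree through the end of the first incorrect step, or through the first alarm. Each of these events requires substantial regret:

- An incorrect step requires regret at least $M|z-\nu|/2\ge\eta S\delta/4$.
- By (9), an alarm at $p$ requires regret at least $S\delta$.
- By (9), an alarm at $z_i$ requires regret at least $(\eta b_i/4)\,2^i\delta=\eta S\delta/4$.

Regret never decreases, and its expectation on the reference sequence is at most $B$. By Markov's inequality and (7), one of these events occurs with probability at most $4B/(\eta S\delta)\le8\eta$.

Let $\mathcal F$ be the event that all steps are correct and no alarm is raised. We have shown that $\mathbb P(\mathcal F)\ge1-25\eta$. The search takes at most $11\eta T$ rounds, so it remains to bound the utility after the search on $\mathcal F$.

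If $p<2\eta$, then $\nu<4\eta$ and both claims are immediate. Otherwise $\eta\le\nu-f\le3\eta$, so every round with a price of at least $f$ gives utility at most $3\eta$. Prices below $f$ occur only in the hold phase, at most $\kappa$ times for each rejection of $f$. Each such rejection costs the buyer at least $\eta$, so their expected number on $\mathcal F$ is at most $A/\eta$. The hold phase can occur only if $L<T$. In that case $L\ge\eta^2S^2/B\ge A/\eta^4$, and so $\kappa\le2T/(\eta L)\le2\eta^3T/A$. Prices below $f$ therefore contribute at most $\kappa A/\eta\le2\eta^2T$. This proves the first claim.

If $A=T$, then (6) gives $L=T$. On $\mathcal F$, the audit phase lasts until the horizon. Apart from $O(S)$ rounds in expectation, the item is sold at $p\ge\nu-2\eta$. This proves the second claim. □

*Proof of Theorem 2.* Let $\eta=\eta_T$ tend to zero slowly enough that $T$ is large relative to $\eta$ and the conditions below hold.

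For (a), run Algorithm 1 with the inputs $B/20$ and $A/20$. The hypothesis gives (3) for these inputs. Propositions 3 and 5 then give the claim.

For (b), run Algorithm 2 with the input $S/C$, where $C$ is the constant of Proposition 6. The hypothesis gives (6) for this input. Propositions 6 and 7 then give the claim. □

### 4.3 Comparable Budgets

When $A=B$, Theorem 2 has no logarithmic gap: the buyer wins if $A/S\to\infty$ and loses if $A/S\to0$. Between these cases the surplus is shared. We can compute the shares exactly when the budgets hold with high probability.

A buyer has *hard budget* $A$ if $\mathbb P(R_T>A)\to0$, uniformly over $\mathcal D$ and over sellers. A seller has *hard budget* $S$ if $\mathbb P(\sup_q\sum_t(g_t(q)-g_t(p_t))>S)\to0$, uniformly over threshold rules.

**Proposition 8.** *Let $\mathcal P=[0,1]$, $T^{2/3}(\log T)^{1/3}=o(S)$, $S=o(T)$ and $A/S\to\rho\in(0,\infty)$. Fix $\varepsilon\in(0,1)$.*

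*(a) There is a buyer with hard budget $A$ who, for every $\mathcal D$ and every seller with hard budget $S$, obtains $\mathbb E U_T\ge(\frac{\rho\nu}{1+\rho}-2\varepsilon-o(1))T$.*

*(b) For every $\nu$ there is a seller with hard budget $S$ whose expected revenue is at least $(\frac{\nu}{1+\rho}-\varepsilon-o(1))T$ against every buyer with mean value $\nu$ and hard budget $A$.*

The proof is given in the Appendix. Since utility and revenue sum to at most $\nu T$, neither share can be improved.

## 5 Consequences for Standard Sellers

**Finite price sets.** The main experiments in [16] use EXP3.P and HEDGE on a fixed finite set of positive prices. Both are $O(\sqrt T)$-sellers. Take $A=B=\sqrt{T\log T}$ in Propositions 3 and 5(ii), and let $\eta\to0$ slowly. The buyer has regret $O(\sqrt{T\log T})$ against every seller. Against these two he obtains $(\nu-\min\mathcal P-o(1))T$, without knowing $\mathcal P$. For $\nu\ge\min\mathcal P$, no buyer can do asymptotically better. This case needs no test.

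**Rate-optimal pricing.** On $[0,1]$, optimal bandit sellers have $S=T^{2/3}$ up to logarithms. Theorem 2(a) shows that a buyer with the fixed-sequence guarantee of [16] reduces the revenue of every one of them to $o(T)$. His regret bound against adaptive sellers can be kept at $A=T^{5/6}$, up to logarithms. Theorem 2(b) shows that the exponent $5/6$ cannot be lowered.

**The cost of resisting.** Take $B=20\sqrt{T\log T}$ and $A=T$, as in [16]. Every seller on $[0,1]$ with $S=o(T^{3/4}(\log T)^{-3/4})$ loses asymptotically the whole surplus to one such buyer. For every sublinear $S=\omega(T^{3/4}(\log T)^{1/4})$, one $S$-seller collects asymptotically the whole surplus from all such buyers.

## 6 Conclusion

We have shown that the contest between a low-regret seller and a low-regret buyer is decided by comparing the seller's regret with the geometric mean of the buyer's two regrets. A buyer can have near-$\sqrt T$ regret on every fixed price sequence and still exploit every rate-optimal seller. A seller who wants to prevent this must accept regret $T^{3/4}$, up to logarithms.

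Three questions remain open. The two parts of Theorem 2 differ by a factor $1+\log(A/B)$. The exact division on the boundary is unknown when the budgets hold only in expectation. Finally, our test uses prices close to $\nu$, and we have not determined the boundary for coarse price sets when $A$ is much larger than $B$.

## Appendix

### A Proof of Proposition 8

*Part (a).* The buyer uses threshold 1 in the first $n_0=\lceil\sqrt T\rceil$ rounds and sets $\theta=\bar w_{n_0}/(1+\rho)+\varepsilon$. He then uses $\min\{\theta,I(n)\}$ until he has rejected more than $(S+n_0)/\theta$ times. Afterwards he uses $I(n)$.

Condition on $w\in\mathcal E$. For large $T$,
$$\frac{\nu}{1+\rho}+\frac\varepsilon2\le\theta\le\frac{\nu}{1+\rho}+2\varepsilon .$$
Since $\theta\le2$, the left inequality gives $(\nu-\theta)/\theta\le\rho-\varepsilon/4$. Against any seller,
$$R_T\le O(\sqrt{T\log T})+\max\{\nu-\theta,0\}\Big(\frac{S+n_0}{\theta}+1\Big)\le\max\{\rho-\varepsilon/4,0\}\,S+o(S).$$
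This is at most $A$ for large $T$, so the buyer has hard budget $A$.

If $\theta>\nu$, then $U_T\ge-o(T)\ge(\nu-\theta)T-o(T)$. If $\theta\le\nu$, his threshold is $\theta$ until the rejection limit is exceeded. At that moment the seller's regret against the price $\theta$ would exceed $S$. By the stopping argument behind (1), this has probability $o(1)$. Otherwise he buys at a price of at most $\theta$ in all but $o(T)$ rounds. In both cases his conditional expected utility is at least $(\nu-\theta)T-o(T)$, which proves the claim.

*Part (b).* With $K$ arms and adaptively chosen rewards in $[0,1]$, EXP3.P has regret at most $5.15\sqrt{TK\log(K/\beta)}$ with probability at least $1-\beta$ [7; 4, Theorem 3.2]. Take $\beta=1/T$ and use the grid $\mathcal G$ with at most one extra point. The regret, including rounding, is then $o(S)$.

Let $p^*=\nu/(1+\rho)-\varepsilon$. If $p^*\le0$, plain EXP3.P suffices. Otherwise run it on $\mathcal G\cup\{p^*\}$. Report the reward $p^*$ for the arm $p^*$, whether or not the item is sold, until that price has been rejected more than $A/(\nu-p^*)$ times. In all other cases report the true revenue.

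For every arm, the reported reward is at least the true reward. The total reported reward exceeds the revenue by at most $p^*A/(\nu-p^*)+1$. Because $p^*/(\nu-p^*)<1/\rho$, this is at most $(1-\zeta)S$ for some fixed $\zeta>0$ and all large $T$. So the seller has hard budget $S$.

Each rejection of $p^*$ costs the buyer $\nu-p^*$. A buyer with hard budget $A$ therefore exceeds the rejection limit with probability $o(1)$. If he does not exceed it, the arm $p^*$ has reported reward $p^*$ in every round. The revenue is thus at least $p^*T-S$ with probability $1-o(1)$. □
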